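\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\oD}{\overline{D}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Adm}{Adm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{The Cost of Exact Steering in Transport Dynamics}
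\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population in a smooth bounded domain of $\R^d$, $d\ge2$, is transported, without further drift, by a control field $u$. The field is $\ell$-Lipschitz in space, vanishes near the boundary, and costs $\iint|u|^p\,dx\,dt$, with $p\ge1$. We determine, as $\ell\to\infty$, the least cost of bringing every individual exactly to a prescribed position in unit time. For every reachable rearrangement $\varphi$ this cost is $(c\,D(\varphi)^{p+d}+o(1))\,\ell^{-d}$. The constant $c$ is explicit, and $D$ is given by a least action problem in which individuals that travel together pay only once. The same limit governs the problem with an arbitrary nonnegative terminal cost, on which no continuity is assumed. For Lipschitz velocity fields, this gives the sharp rate and the leading coefficient in the vanishing of the geodesic distance discovered by Michor and Mumford, and shows that a nondegenerate right-invariant distance appears after renormalization.
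\end{abstract}

\section{Introduction}

In the model of Bongini and Buttazzo \cite{BB}, a crowd is influenced by a second population $\nu$ of control agents. In their evacuation problem the agents are driven by a velocity field $u$. If the interaction terms are left out, as they are throughout the present paper, the agents obey the continuity equation
\begin{equation}\label{eq:cont}
\frac{\partial\nu}{\partial t}=-\dive_x(u\,\nu)\qquad\text{in }(0,1]\times\Omega .
\end{equation}
The field is required to be $\ell$-Lipschitz in space, following \cite{FS}, and its cost is
$$\Cost(u)=\int_0^1\!\!\int_\Omega|u(t,x)|^p\,dx\,dt .$$
This integral is taken with respect to the Lebesgue measure, whereas the Benamou--Brenier action \cite{BenBre} is taken with respect to $\nu$. It is therefore not evident what $\Cost$ measures. Its relation with the metric derivative of $\nu$ is left open in \cite[Section 7]{BB}.

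There is a geometric obstruction to a simple answer. Without the bound $\ell$, minimizing $\Cost$ among the fields with a given final flow map amounts to computing the right-invariant $L^p$ geodesic distance on a group of diffeomorphisms, and this distance vanishes identically. This was discovered by Michor and Mumford \cite{MM} for $p=2$. It was extended to some fractional Sobolev norms in \cite{BBHM}, and to the full range of $W^{s,p}$ norms with $s<1$ and $sp\le d$ by Jerrard and Maor \cite{JM1,JM2}. Thus the whole cost of a maneuver is due to the constraint $\ell$. To our knowledge, neither the optimal rate at which the cost vanishes nor what remains after dividing by this rate has been determined.

Here we determine both. Let $\Omega\subset\R^d$ be smooth and bounded, $d\ge2$, $p\ge1$ and $q=p+d$, and let the controls vanish near $\partial\Omega$. Denote by $E_\ell(\varphi)$ the least cost of an $\ell$-Lipschitz control whose flow at time one is exactly $\varphi$. Theorem \ref{th:main} states that, for every $\varphi$ that some control can reach,
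\begin{equation}\label{eq:intro}
\lim_{\ell\to\infty}\ell^dE_\ell(\varphi)=c\,D(\varphi)^{q},\qquad c=\int_{B(0,1)}(1-|y|)^p\,dy .
\end{equation}
The number $D(\varphi)^q$ is the minimum of an action which may be written informally as
$$\int_0^1\sum_{x\in\overline\Omega}|v(t,x)|^{q}\,dt .$$
The minimum is taken among the limits of isotopies from the identity to $\varphi$. In such a limit trajectories may merge and split, and each moving point $x$, with velocity $v(t,x)$, is counted once, however many individuals it carries. Under the same assumptions we also prove that
\begin{itemize}
\item $D$ defines a finite, nondegenerate, right-invariant distance;
\item the convergence of the optimal values persists when any nonnegative terminal cost is added, for instance the exact constraint $\nu(1)=\nu_1$;
\item if $\Lip(\varphi-\id)\le1/2$ and $\ell\ge\ell_0(d,p)$, then $E_\ell(\varphi)$ is comparable to $\ell^{-d}\int|\varphi-\id|^p\,dx$;
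\item if $0<s<1$ and $sp<d$, the least $W^{s,p}$ length of an $\ell$-Lipschitz control leading to a reachable $\varphi\ne\id$ has order exactly $\ell^{s-d/p}$.
\end{itemize}

The limit action is a relative of the dynamic branched transport functional $\int\sum_i m_i^\alpha|v_i|\,dt$ of Brasco, Buttazzo and Santambrogio \cite{BBS}, with $\alpha=0$ and with the speed raised to the power $q$. The use of families of paths as competitors goes back to Brenier's generalized flows \cite{Bre}. The main difficulty in \eqref{eq:intro} is that the final map is prescribed exactly. No set of small mass may be discarded, and everything that is dragged along by a moving group has to be put back without changing the leading constant.

Several ingredients come from earlier work. Traveling compression waves are the basic tool of \cite{MM,BBHM}. Splitting a map along strips, squeezing the strips and moving a concentrated field along them is the scheme of \cite{JM1}. Conjugation by a contraction is used to bound diameters in \cite{BM}. We reach the optimal rate by applying the squeezing scheme recursively to the squeezing maps themselves. The optimal constant requires two further factorizations of isotopies.

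Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:adm} establishes the rate $\ell^{-d}$. The limit problem and the main theorem are in Section \ref{sec:var}, and the sharp upper bound is proved in Section \ref{sec:upper}. Section \ref{sec:cons} collects some consequences. The recursive construction is in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$, $1\le p<\infty$, $q=p+d$, and $c$ is the constant in \eqref{eq:intro}. The set $\Omega\subset\R^d$ is open and bounded, with smooth boundary; obstacles are allowed. Unless indicated otherwise, constants $C$ depend only on $d$ and $p$. Composition of maps is written as a product.

\subsection{Controls and their flows}

\begin{definition}
A \emph{control} on $[0,T]$ is a Borel map $u:[0,T]\times\R^d\to\R^d$ which vanishes for $x$ outside a compact set and satisfies $\Lip u:=\sup_t\Lip u(t,\cdot)<\infty$. It is \emph{supported in} $U$ if the compact set can be taken inside $U$. Its cost is $\Cost(u)=\int_0^T\!\int|u|^p\,dx\,dt$, its flow is denoted by $\varphi^u_t$, and we say that it \emph{produces} the map $\varphi^u:=\varphi^u_T$. If the space derivatives of $u$ of each order are bounded, we call its flow a \emph{smooth isotopy}.
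\end{definition}

If $\alpha_t$ and $\beta_t$ are smooth isotopies, so are $\alpha_t\beta_t$ and $\alpha_t^{-1}$. We shall use two more facts without further comment.

First, controls supported in sets with disjoint interiors can be run simultaneously. Their costs add, and the Lipschitz constant of their sum is the supremum of their Lipschitz constants.

Second, if a homeomorphism $\psi$ is the identity outside a set $Z$, then a conjugate $\Theta\psi\Theta^{-1}$ depends only on the restriction of $\Theta$ to $Z$. Suppose that this restriction is a homothety of ratio $\eps$ and that $\psi$ is produced by a control supported in $Z$. Then $\Theta\psi\Theta^{-1}$ is produced by the rescaled control, which has the same Lipschitz constant and $\eps^q$ times the cost.

We also recall two covering lemmas. Set $\delta=1/(200\sqrt d)$.

\begin{lemma}\label{le:cover}
\begin{enumerate}[(i)]
\item Let $r:\R^d\to[0,\infty)$ be $1$-Lipschitz and $K\subset\{r>0\}$. There are countably many points $x_j\in K$, finitely many if $K$ is compact, such that, with $r_j=r(x_j)$, the balls $B(x_j,\delta r_j)$ cover $K$. The indices split into $N_d$ classes, with $N_d$ depending only on $d$, in each of which the balls $B(x_j,r_j/2)$ are disjoint.
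\item Every family of open balls $B_i$ with bounded radii $R_i$ has a disjoint subfamily such that $\int\sup_i(R_i1_{B_i})^p\,dx\le C\sum R_j^q$, the sum being taken over the subfamily.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take a maximal family in $K$ with $|x_i-x_j|\ge\delta\min\{r_i,r_j\}$ for $i\ne j$. The covering property follows from maximality. If $B(x_i,r_i/2)$ meets $B(x_j,r_j/2)$, then $r_j/3\le r_i\le3r_j$. By comparison of volumes, each of these balls meets a bounded number of others, so a greedy coloring gives the classes.

For (ii), Vitali's lemma gives a disjoint subfamily such that each $B_i$ meets a selected $B_j$ with $R_i\le2R_j$. Then $B_i\subset5B_j$.
\end{proof}

\subsection{The model}

Let $\Adm_\ell$ be the set of controls on $[0,1]$ which are supported in $\Omega$ and satisfy $\Lip u\le\ell$. For such a control the solution of \eqref{eq:cont} is $\nu(t)=(\varphi^u_t)_\#\nu(0)$; see \cite[Chapter 8]{AGS}. The reachable rearrangements form the group
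$$\G=\{\varphi^u\ :\ u\in\Adm_\ell\text{ for some }\ell>0\}.$$
It contains the identity component of the group of compactly supported diffeomorphisms of $\Omega$.

\begin{problem}\label{prob1}
Given $\varphi\in\G$ and $\ell>0$, find
$$E_\ell(\varphi)=\inf\{\Cost(u)\ :\ u\in\Adm_\ell,\ \varphi^u=\varphi\}.$$
\end{problem}

\section{The cost of admissible velocity fields}\label{sec:adm}

All our lower bounds come from the inequality $|u(t,y)|\ge|u(t,x)|-\ell|x-y|$. For $R>0$ and $s\ge0$ put
$$\Phi_R(s)=\int_{B(0,R)}(s-|y|)_+^p\,dy .$$
This function is convex and increasing in $s$, nondecreasing in $R$, and equal to $cs^q$ for $s\le R$. If $\Lip u\le\ell$, a change of variables gives
\begin{equation}\label{eq:cone}
\ell^d\int_{B(x,R)}|u(t,y)|^p\,dy\ge\Phi_{\ell R}(|u(t,x)|),\qquad
\ell^d\int|u(t,y)|^p\,dy\ge c\,\|u(t,\cdot)\|_\infty^q .
\end{equation}
The extremal profile is a cone. A moving cone with a flattened top contracts a thin box in an exactly affine way, as we now check.

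\begin{lemma}\label{le:collector}
Let $0<w\le\rho$ and $0<\eps\le1/2$, and set
$$U(x)=(1-\eps)\Big(1-\rho^{-1}\dist\big(x,[-w,w]^d\big)\Big)_+ .$$
Suppose that $0<s_1-s_0\le2w/\eps$. The flow of $U(x-se_1)e_1$ from time $s=s_0$ to time $s=s_1$, called the \emph{collector} from $s_0$ to $s_1$, has the form $(x_1,x')\mapsto(\eps x_1+\mathrm{const},x')$ on
$$\big[s_0+2\rho,\ s_1-2\rho\log(1/\eps)\big]\times[-w,w]^{d-1}.$$
\end{lemma}

\begin{proof}
On the lines under consideration $U$ does not depend on $x'$. The first coordinate $\xi$ of a particle relative to the center $se_1$ solves $\dot\xi=U-1$. A particle that starts at $x_1$ reaches $\xi=w+\rho$ at time $x_1-w-\rho$. It reaches $\xi=w$ after a further time $\rho(1-\eps)^{-1}\log(1/\eps)$, which is independent of $x_1$, and this happens before $s_1$. From then on $\dot\xi=-\eps$, because $\eps(s_1-s_0)\le2w$ keeps $\xi$ in $[-w,w]$.
\end{proof}

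The next result says that, after doubling the Lipschitz bound, every maneuver inside a cube can be carried out at cost $O(\ell^{-d})$. Its uniformity with respect to the maneuver will be essential. The proof is in the Appendix.

\begin{theorem}\label{th:cube}
Let $Q$ be a closed cube of side $h$, and let $u$ be a control on $[0,T]$, supported in $Q$, with $\Lip u\le\ell/2$. Then $\varphi^u$ is also produced by a control $\tilde u$ on $[0,T]$, supported in the concentric cube $4Q$, such that
$$\Lip\tilde u\le\ell,\qquad \ell^d\int|\tilde u(t,x)|^p\,dx\le C\,(h/T)^q\quad\text{for every }t.$$
This also holds for $0<p<1$.
\end{theorem}

\begin{theorem}\label{th:rate}
For every $\varphi\in\G$ and $\ell\ge1$,
$$\ell^dE_\ell(\varphi)\ge C^{-1}\int|\varphi-\id|^p\,dx .$$
If $\Lip(\varphi-\id)\le1/2$ and $\ell\ge\ell_0(d,p)$, then also
$$\ell^dE_\ell(\varphi)\le C\int|\varphi-\id|^p\,dx .$$
\end{theorem}

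\begin{proof}
Write $g=\varphi-\id$. Lemma \ref{le:cover}(ii), applied to the balls $B(x,|g(x)|)$, gives disjoint balls $B_j=B(x_j,R_j)$ with $R_j=|g(x_j)|$ and $\int|g|^p\le C\sum R_j^q$. Let $u\in\Adm_\ell$ produce $\varphi$. Let $\gamma$ be the trajectory of $x_j$, and $t_j$ the first time at which $|\gamma-x_j|=R_j/2$. By \eqref{eq:cone} and Jensen's inequality,
$$\ell^d\int_0^1\!\!\int_{B_j}|u|^p\ge\int_0^1\Phi_{\ell R_j/2}\big(|\dot\gamma|1_{\{t<t_j\}}\big)\,dt\ge c\,(R_j/2)^q .$$
Summing over $j$ proves the lower bound.

For the upper bound, apply Lemma \ref{le:cover}(i) with $r=|g|$ and $K=\{g\ne0\}$. Take a partition of unity $\chi_j$ on $K$, with $\chi_j$ supported in $B(x_j,2\delta r_j)$ and $\Lip\chi_j\le C/r_j$. Let $g_k$ be the sum of the maps $\chi_jg$ over the $k$-th class. Then $g=\sum_kg_k$ and $\Lip g_k\le C_0$, with $C_0$ depending only on $d$. Fix an integer $n\ge4N_dC_0$, depending only on $d$. Join $\id$ to $\varphi$ by the $nN_d$ segments
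$$\psi_s=\id+\frac in\,g+\frac1n(g_1+\dots+g_{k-1}+sg_k),\qquad s\in[0,1],$$
where $0\le i<n$ and $1\le k\le N_d$.

On each segment $\Lip(\psi_s-\id)\le3/4$, so the velocity field $n^{-1}g_k\circ\psi_s^{-1}$ is $1$-Lipschitz. Since $\psi_s=\psi_0$ outside the balls $B(x_j,2\delta r_j)$ of the $k$-th class, this field is a sum of pieces supported in the sets $\psi_0(B(x_j,2\delta r_j))$. Such a set lies in the cube $Q_j$ with center $\psi_0(x_j)$ and side $8\delta r_j$. Moreover
$$4Q_j\subset B(\psi_0(x_j),r_j/8)\subset\psi_0\big(B(x_j,r_j/2)\big),$$
so the cubes $4Q_j$ are disjoint and contained in $\psi_0(K)=K$.

Give each segment the time $1/(nN_d)$ and apply Theorem \ref{th:cube} in all its cubes simultaneously. For $\ell\ge2nN_d$ we obtain a control $u\in\Adm_\ell$ which produces $\varphi$ and satisfies, at every time,
\begin{equation}\label{eq:pointwise}
\ell^d\int|u(t,x)|^p\,dx\le C\sum_jr_j^q\le C\int|g|^p\,dx .
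\end{equation}
The last inequality holds because $|g|\ge r_j/2$ on $B(x_j,r_j/2)$.
\end{proof}

\begin{remark}\label{re:steps}
Let $v\in\Adm_L$, and divide $[0,1]$ into $n\ge3L$ equal intervals. Then $\varphi^v$ is a product of $n$ maps $\id+g$ with $\Lip g\le e^{1/3}-1<1/2$ and $|g|\le\|v\|_\infty$. Hence, for large $\ell$, it is produced by some $u\in\Adm_\ell$ with
$$\sup_t\,\ell^d\int|u(t,x)|^p\,dx\le C(d,p,L,\Omega)\,\|v\|_\infty^p .$$
The proof of \eqref{eq:pointwise}, and so this conclusion, is valid for every $p>0$.
\end{remark}

To keep track of upper bounds, we define $\oD(\varphi;U)\in[0,\infty]$ by
$$c\,\oD(\varphi;U)^q=\limsup_{\ell\to\infty}\ \ell^d\inf\Cost(u),$$
where the infimum runs over the controls on $[0,1]$ which are supported in $U$, satisfy $\Lip u\le\ell$ and produce $\varphi$. We write $\oD(\varphi)=\oD(\varphi;\Omega)$. By rescaling time, the corresponding upper limit for controls on $[0,T]$ is $c\,T^{1-q}\oD(\varphi;U)^q$. We may reverse time, concatenate two controls with durations proportional to the values of $\oD$, or run controls simultaneously. This gives
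\begin{equation}\label{eq:rules}
\oD(\varphi^{-1})=\oD(\varphi),\qquad
\oD(\varphi\psi)\le\oD(\varphi)+\oD(\psi),\qquad
\oD\Big(\prod_k\psi_k\Big)^q\le\sum_k\oD(\psi_k;U_k)^q ,
\end{equation}
where $U_k$ are finitely many disjoint subsets of $\Omega$. Remark \ref{re:steps} gives
\begin{equation}\label{eq:small}
\oD(\varphi^v)\le C(d,p,L,\Omega)\,\|v\|_\infty^{p/q}\qquad\text{for }v\in\Adm_L .
\end{equation}
In particular $\oD$ is finite on $\G$.

\section{The variational problem}\label{sec:var}

Given a finite or infinite list of absolutely continuous curves $\gamma_i:[0,1]\to\overline\Omega$, set
\begin{equation}\label{eq:fi}
f_i(t)=\begin{cases}|\dot\gamma_i(t)|^q&\text{if }\gamma_i(t)\ne\gamma_j(t)\text{ for all }j<i,\\0&\text{otherwise.}\end{cases}
\end{equation}
Two such curves have the same derivative almost everywhere on the set where they coincide. Thus $\sum_if_i(t)$ counts each occupied point exactly once.

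\begin{definition}
The \emph{action} of a compact set $\Gamma\subset C([0,1];\overline\Omega)$ is
$$\A(\Gamma)=\sup\Big\{\int_0^1\sum_{i=1}^kf_i(t)\,dt\ :\ k\ge1,\ \gamma_1,\dots,\gamma_k\in\Gamma\Big\}$$
if all its curves are absolutely continuous, and $+\infty$ otherwise. For a control $u$ on $[0,1]$ supported in $\Omega$, let $\Gamma(u)$ be the set of its trajectories in $\overline\Omega$. A \emph{generalized isotopy} from $\id$ to $\varphi\in\G$ is a Hausdorff limit of sets $\Gamma(u_n)$ with $\varphi^{u_n}=\varphi$.
\end{definition}

No uniform bound is imposed on the costs or on the Lipschitz constants of the $u_n$ in this definition.

\begin{problem}\label{prob2}
Given $\varphi\in\G$, find
$$D(\varphi)^q=\inf\{\A(\Gamma)\ :\ \Gamma\text{ is a generalized isotopy from $\id$ to }\varphi\}.$$
\end{problem}

We connect the two problems by means of a lower bound and an upper bound.

\begin{lemma}\label{le:lower}
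Let $\ell_n\to\infty$ and $u_n\in\Adm_{\ell_n}$, with $\ell_n^d\,\Cost(u_n)\to M<\infty$. Then a subsequence of $\Gamma(u_n)$ converges in the Hausdorff distance to a compact set $\Gamma$ with $c\A(\Gamma)\le M$.
\end{lemma}

\begin{proof}
By \eqref{eq:cone}, all the trajectories lie in a bounded subset of $W^{1,q}(0,1)$, hence in a fixed compact subset of $C([0,1];\overline\Omega)$. The nonempty compact subsets of a compact metric space form a compact space for the Hausdorff distance. This gives the subsequence and $\Gamma$.

Let $\gamma_1,\dots,\gamma_k\in\Gamma$. Choose $\gamma_i^n\in\Gamma(u_n)$ converging uniformly to $\gamma_i$, and therefore weakly in $W^{1,q}$. For $h>0$ let
$$T_i=\{t\ :\ |\gamma_i(t)-\gamma_j(t)|>3h\text{ for all }j<i\}.$$
For large $n$ and every $t$, the balls $B(\gamma^n_i(t),h)$ with $t\in T_i$ are disjoint. For each fixed $R$ and large $n$, inequality \eqref{eq:cone} then gives
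$$\ell_n^d\,\Cost(u_n)\ge\sum_i\int_{T_i}\Phi_R(|\dot\gamma_i^n|)\,dt .$$
The right-hand side is weakly lower semicontinuous by convexity. We let $n\to\infty$, and then $R\to\infty$ and $h\to0$, to obtain $M\ge c\int\sum_if_i\,dt$.
\end{proof}

\begin{proposition}\label{pr:upper}
Let $u_n$ be controls on $[0,1]$ supported in $\Omega$, and suppose that $\Gamma(u_n)\to\Gamma$ in the Hausdorff distance. Then
$$\limsup_{n\to\infty}\oD(\varphi^{u_n})^q\le\A(\Gamma).$$
\end{proposition}

We prove this in Section \ref{sec:upper}. The final maps are allowed to depend on $n$ and need not converge. This is why no assumption on the terminal cost, other than nonnegativity, appears in our main result.

\begin{theorem}\label{th:main}
Let $d\ge2$ and $1\le p<\infty$, and let $\Omega$ be smooth and bounded.
\begin{enumerate}[(i)]
\item For every $\varphi\in\G$, the infimum in Problem \ref{prob2} is attained, and
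$$\lim_{\ell\to\infty}\ell^dE_\ell(\varphi)=c\,D(\varphi)^{p+d}.$$
\item We have $\|\varphi-\id\|_\infty\le D(\varphi)<\infty$, and $D(\varphi\psi^{-1})$ is a right-invariant distance on $\G$.
\item For every function $\J:\G\to[0,+\infty]$,
$$\lim_{\ell\to\infty}\ \inf_{u\in\Adm_\ell}\big\{\J(\varphi^u)+\ell^d\,\Cost(u)\big\}
=\inf_{\varphi\in\G}\big\{\J(\varphi)+c\,D(\varphi)^{p+d}\big\}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{pr:upper} gives $\oD\le D$. Since $\oD(\varphi)$ is finite, we can apply Lemma \ref{le:lower} to almost optimal controls along a sequence $\ell_n$ that realizes the lower limit of $\ell^dE_\ell(\varphi)$. We obtain a generalized isotopy $\Gamma$ with
$$cD(\varphi)^q\le c\A(\Gamma)\le\liminf_{\ell\to\infty}\ell^dE_\ell(\varphi)\le\limsup_{\ell\to\infty}\ell^dE_\ell(\varphi)=c\oD(\varphi)^q\le cD(\varphi)^q .$$
This proves (i) and the identity $D=\oD$. Statement (ii) now follows from \eqref{eq:cone}, \eqref{eq:rules} and \eqref{eq:small}.

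In (iii), the upper limit is at most the right-hand side by (i). Suppose that the lower limit is finite, and take almost optimal $u_n\in\Adm_{\ell_n}$ realizing it. Since $\J\ge0$, we may assume that $\ell_n^d\Cost(u_n)\to M<\infty$. Along a subsequence, Lemma \ref{le:lower} and Proposition \ref{pr:upper} give $\limsup_ncD(\varphi^{u_n})^q\le M$. Hence
$$\J(\varphi^{u_n})+cD(\varphi^{u_n})^q\le\J(\varphi^{u_n})+\ell_n^d\,\Cost(u_n)+o(1),$$
which yields the opposite inequality.
\end{proof}

\section{The sharp upper bound}\label{sec:upper}

Consider a flow close to a family of curves of finite action. During a typical short time interval it moves points forward along finitely many segments, and moves all other points much less. We first remove the small motions, at a price which is sharp only up to a constant factor. We then realize the motion along each segment with the sharp constant.

\subsection{Removing the small motions}

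We need to cut off an isotopy with short trajectories while keeping the trajectories short. Multiplying its velocity by a cut-off function is not enough, because the velocity may be large and oscillating. The next lemma plays the role of the deformation theorems of \v{C}ernavski\u{\i} \cite{Ce} and of Edwards and Kirby \cite{EK}. The idea of alternating pushes in two coordinate systems is borrowed from that theory. Put $\kappa=80$.

\begin{lemma}\label{le:cut}
Let $R\ge\kappa r>0$, and let $\varphi_t$ be a smooth isotopy with $|\varphi_t(x)-x|\le r$ for all $t$ and all $|x|\le2R$. There is a smooth isotopy $\alpha_t$, supported in $B(0,2R)$, such that
\begin{enumerate}[(a)]
\item $\alpha_t=\varphi_t$ on $B(0,R)$;
\item $|\alpha_t(x)-x|\le\kappa r$ for all $t$ and $x$;
\item if $\varphi_t=\id$ on $B(x,\kappa r)$ for all $t$, then $\alpha_t(x)=x$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
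The image of the sphere $\partial B(0,2R)$ never meets $B(0,2R-r)$. Hence $\varphi_t^{-1}$ also moves the points of the latter ball by at most $r$.

Write $\varrho(x)=(|x|-R)/r$. Choose smooth isotopies $P_s$ and $P'_s$, $s\in[0,1]$, which move points outward along rays from the origin, such that
\begin{align*}
P_s&=\id\ \text{ outside }\{0<\varrho<9\},& P_1(\{\varrho\ge1\})&=\{\varrho\ge8\},\\
P'_s&=\id\ \text{ outside }\{6<\varrho<11\},& P'_1(\{\varrho\ge7\})&=\{\varrho\ge10\}.
\end{align*}
Let $u$ generate $\varphi_t$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $\{\varrho\le3\}$ and to $0$ on $\{\varrho\ge4\}$. Divide time into steps $[t_k,t_{k+1}]$ with $(t_{k+1}-t_k)\|u\|_\infty\le r$. In the $k$-th step, let $g_t$ be the flow of $\chi u$ starting at time $t_k$, and put $s=(t-t_k)/(t_{k+1}-t_k)$. Starting from $\beta_0=\id$, define
$$A_t=\varphi_tP_s\varphi_t^{-1},\qquad \beta_t=P'_s\,A_t\,g_t\,\beta_{t_k}.$$
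The map $A_t$ is the identity on $\{\varrho\ge10\}$, and at the end of a step it sends $\{\varrho\ge2\}$ into $\{\varrho\ge7\}$. By induction, $\beta_t=\varphi_t$ on $\{\varrho\le0\}$ and $\beta_t=\id$ on $\{\varrho\ge11\}$. Consequently $\beta_t$ maps the shell $Y=\{0<\varrho<11\}$ into $\{-1\le\varrho<11\}$.

Fix $x\in Y$. Call $k$ \emph{regular} if $\beta_{t_k}(x)=\varphi_{t_k}(z)$ for some $z\in Y$ on the ray through $x$. The index $0$ is regular. We make two observations about the path $t\mapsto g_t\beta_{t_k}(x)$ during the $k$-th step.
\begin{itemize}
\item If the path visits $\{\varrho>3\}$, it ends in $\{\varrho\ge2\}$. Then $\varrho(\beta_{t_{k+1}}(x))\ge10$, and all later motion is radial.
\item If $k$ is regular and the path stays in $\{\varrho\le3\}$, then $\beta_{t_{k+1}}(x)=P'_1\varphi_{t_{k+1}}(P_1z)$. Either $k+1$ is regular, or $\varrho(\beta_{t_{k+1}}(x))>6$ and the first observation applies to the next step.
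\end{itemize}
Thus the motion is radial from two steps after the end of the initial string of regular indices. Each step consists of radial moves and at most three moves of length at most $r$. It follows that $\beta_t(x)$ is always obtained from $x$ by radial moves and at most seven moves of length at most $r$. These take place outside $B(0,R/2)$, so each changes the unit vector $y/|y|$ by at most $4r/R$. Therefore $|\beta_t(x)-x|\le12r+56r=68r$.

Let $W_t$ be the isotopy given by the same construction when $u=0$. It moves points radially within $Y$, hence by at most $11r$. Then $\alpha_t=\beta_tW_t^{-1}$ satisfies (a) and (b). Property (c) is clear for $x\notin Y$. For $x\in Y$, its hypothesis implies that $\beta_t=W_t$ on the radial segment of $Y$ through $x$, and so $\alpha_t(x)=x$.
\end{proof}

\begin{lemma}\label{le:frag}
There is $\eta=\eta(d)\in(0,1/2)$ with the following property. Let $\varphi_t$, $t\in[0,1]$, be a smooth isotopy supported in a compact set $S\subset\Omega$. Let $r:\R^d\to(0,r_*]$ be $1$-Lipschitz, with $2r_*<\dist(S,\partial\Omega)$. Let $F$ be a closed set, possibly empty, and assume that
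\begin{equation}\label{eq:gauge}
|\varphi_t(x)-x|\le\eta\,r(x)\qquad\text{for all $t$, whenever }\dist(x,F)\ge r_* .
\end{equation}
Then $\varphi_t=\alpha_t\psi_t$, where $\alpha_t$ and $\psi_t$ are smooth isotopies, $\psi_t=\id$ on $\{\dist(\cdot,F)\ge2r_*\}$, and
$$\|\alpha_t-\id\|_\infty\le r_*,\qquad \oD(\alpha_1)^q\le C\int_\Omega r^p\,dx .$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{le:cover}(i) to the compact set
$$K=\{x\ :\ \dist(x,S)\le r_*,\ \dist(x,F)\ge2r_*\}.$$
The balls $B(x_j,r_j/2)$ lie in $\Omega\cap\{\dist(\cdot,F)\ge r_*\}$, and on them $r_j/2\le r\le2r_j$. Put $N=N_d$, $R_j=2\delta r_j$, $\eta=\frac\delta2(9\kappa)^{-N}$ and $\eta_k=(9\kappa)^k\eta$.

Starting from $\varphi^0_t=\varphi_t$, we construct isotopies $\varphi^k_t$ satisfying \eqref{eq:gauge} with $\eta_k$ in place of $\eta$. For each $j$ in the $k$-th class, apply Lemma \ref{le:cut} to $\varphi^{k-1}_t$ with center $x_j$, radius $R_j$ and displacement bound $2\eta_{k-1}r_j$. Let $\alpha^k_t$ be the product of the resulting isotopies, and set
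$$\varphi^k_t=(\alpha^k_t)^{-1}\varphi^{k-1}_t .$$
By (b), $(\alpha_t^k)^{-1}$ moves each point $y$ by at most $4\kappa\eta_{k-1}r(y)$. This gives \eqref{eq:gauge} for $\varphi^k_t$ with the constant $(1+8\kappa)\eta_{k-1}\le\eta_k$.

By (a), $\varphi^k_t=\id$ on the balls $B(x_j,R_j)$ of the $k$-th class. By (c), if $\varphi^{k-1}_t=\id$ on $B(x,\eta_kr(x)/2)$ for all $t$, then $\varphi^k_t(x)=x$ for all $t$. Since $\sum_k\eta_k\le\delta$, the isotopy $\psi_t=\varphi^N_t$ is the identity on every ball $B(x_j,\delta r_j)$, and at every point at distance at least $r_*$ from $S$. Hence it is the identity on $\{\dist(\cdot,F)\ge2r_*\}$.

Finally, $\alpha_t=\alpha^1_t\cdots\alpha^N_t$ moves points by at most $r_*$. The factor of $\alpha^k_t$ with index $j$ is supported in a cube $Q_j$ of side $8\delta r_j$, with $4Q_j\subset B(x_j,r_j/2)$. Theorem \ref{th:cube} and \eqref{eq:rules} give
$$\oD(\alpha^k_1)^q\le C\sum_{j\text{ in class }k}r_j^q\le C\int_\Omega r^p\,dx ,$$
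and the triangle inequality concludes the proof.
\end{proof}

\subsection{Forward motion in a thin tube}

A collector going to the end of a thin tube and back can realize any rearrangement of the tube. If the rearrangement moves points forward, we show that the return trip can be made almost free. The factorization uses a commutator, in the spirit of the displacement argument of Eliashberg and Polterovich \cite{EP}.

\begin{lemma}\label{le:tube}
For every $\lambda>0$ there is $C_\lambda=C(d,p,\lambda)$ with the following property. Let $0<r\le a$, and let $\psi$ be the final map of a smooth isotopy supported in $(0,a)\times(-r,r)^{d-1}$. If $(\psi(x)-x)\cdot e_1\ge-r$ for all $x$, then
$$\oD\big(\psi;B(0,Ca)\big)\le(1+\lambda)\,a+C_\lambda r .$$
\end{lemma}

\begin{proof}
By scaling we may take $a=1$. Theorem \ref{th:cube} bounds the left-hand side by $C$, which settles the case where $r$ is bounded below in terms of $\lambda$. It is therefore enough to prove the bound $1+Cr^{1/4}$ for small $r$. Put $N=\lceil r^{-1/2}\rceil$ and $s_k=k/N$.

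\emph{Step 1: factorization into short pieces.} For $0<k<N$, let $P_k$ be a diffeomorphism which acts on the first coordinate alone, is the identity on $\{x_1\ge s_k+r\}$, and maps $\{x_1\le s_k\}$ into $\{x_1\le0\}$. Set
$$\Psi_0=\id,\qquad\Psi_k=P_k^{-1}\psi^{-1}P_k\psi,\qquad\Psi_N=\psi .$$
The hypothesis on $\psi$ gives $\Psi_k=\id$ on $\{x_1\ge s_k+2r\}$. Since $\psi=\id$ on $\{x_1\le0\}$, we also have $\Psi_k^{-1}=\psi^{-1}$ on $\{x_1\le s_k\}$. Thus
$$\psi=\psi_N\cdots\psi_1,\qquad\psi_k=\Psi_k\Psi_{k-1}^{-1},$$
and $\psi_k$ is the identity outside $\{s_{k-1}\le x_1\le s_k+2r\}$.

Each $\psi_k$ is the final map of a smooth isotopy supported in $\R\times(-r,r)^{d-1}$. Conjugate this isotopy, in the first coordinate, by a diffeomorphism from $\R$ onto $(s_{k-1}-r,s_k+3r)$ which is the identity on $[s_{k-1},s_k+2r]$. The final map does not change, and the new isotopy is supported in
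$$Z_k=(s_{k-1}-r,\ s_k+3r)\times(-r,r)^{d-1}.$$

\emph{Step 2: postponing the return trips.} Let $\ell$ be large, $\rho=\ell^{-1}$ and $w=\eps=\ell^{-2}$. Take a Lipschitz field $V$ on $\R^{d-1}$ which equals $-x'$ on $[-r,r]^{d-1}$ and vanishes outside $[-2r,2r]^{d-1}$. Let $\Sigma$ be the time-one map of
$$\log(1/\eps)\sum_{k=-1}^{N+1}(1-|Nx_1-k|)_+\,\big(0,V(x')\big).$$
On each $Z_k$ it equals $(x_1,\eps x')$. The flows of the summands commute, because on each hyperplane $\{x_1=\mathrm{const}\}$ the summands are constant multiples of $V$.

Let $G_k$ be the collector from $s_{k-1}-2r$ to $s_k+4r$. By Lemma \ref{le:collector}, for large $\ell$ the map $G_k\Sigma$ is a homothety of ratio $\eps$ on $Z_k$. Hence
$$\tilde\psi_k=(G_k\Sigma)\,\psi_k\,(G_k\Sigma)^{-1}$$
is produced by a control whose Lipschitz constant is independent of $\ell$ and whose cost is $O(\eps^q)=o(\ell^{-d})$.

Write $G_k=G''_kG'_k$, where $G'_k$ is the collector from $s_{k-1}-2r$ to $s_k-3r$ and $G''_k$ is the rest of the trip. With $M_k=(G''_k)^{-1}\tilde\psi_kG_k$, we have $\Sigma\psi_k\Sigma^{-1}=(G'_k)^{-1}M_k$. The map $G'_k$ is supported in $\{x_1\le s_k-3r+2\rho\}$. For $j>k$, the maps $G'_j$ and $M_j$ are supported in $\{x_1\ge s_k-2r-2\rho\}$, so they commute with $G'_k$. We conclude that
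\begin{equation}\label{eq:reorder}
\psi=\Sigma^{-1}\Big(\prod_k(G'_k)^{-1}\Big)M_N\cdots M_1\,\Sigma .
\end{equation}

\emph{Step 3: the cost.} Put $\tau=N^{1/q-1}\le r^{1/4}$. Run the collectors occurring in $M_N\cdots M_1$ at unit speed. This takes the time $1+13Nr$. Their fields are $\ell$-Lipschitz, and $\ell^d\int U^p\,dx\to c$ as $\ell\to\infty$. Give the maps $\tilde\psi_k$ the total time $\tau$; their cost is negligible.

Each of the other three factors in \eqref{eq:reorder} is a product of at most $N+3$ commuting maps. These are produced by controls supported in cubes of side $2/N$, whose centers are spaced by $1/N$. Group them according to $k$ modulo $8$, so that the enlarged cubes in a group have disjoint interiors, and give each group the time $\tau$. In this time, the control for $(G'_k)^{-1}$ has Lipschitz constant at most $\ell/(N\tau)=\ell N^{-1/q}\le\ell/2$, and those for $\Sigma^{\pm1}$ have Lipschitz constant $O(\log\ell)$. By Theorem \ref{th:cube}, each group is produced by an $\ell$-Lipschitz control with
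$$\ell^d\int|u(t,x)|^p\,dx\le CN(N\tau)^{-q}=C .$$

Altogether $\psi$ is produced in the time $T=1+13Nr+25\tau$ by an $\ell$-Lipschitz control with
$$\ell^d\,\Cost(u)\le c\,(1+13Nr)+C\tau+o(1).$$
Since $Nr\le2r^{1/2}$, rescaling time gives $\oD(\psi;B(0,C))\le1+Cr^{1/4}$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:upper}}

We may assume that $\A(\Gamma)<\infty$.

\emph{Step 1: reduction to smooth isotopies.} Let $u$ be one of the $u_n$, and let $u^\eps$ be its mollification in space at scale $\eps$, with flow $\varphi^\eps_t$. The path $(\varphi^\eps_t)^{-1}\varphi^u_t$ is the flow of
$$v=(\nabla\varphi^\eps_t)^{-1}\,(u-u^\eps)\circ\varphi^\eps_t .$$
As $\eps\to0$ with $u$ fixed, $\nabla\varphi_t^\eps$ and its inverse stay bounded, $\nabla^2\varphi^\eps_t=O(1/\eps)$, and $u-u^\eps=O(\eps)$. Hence $\Lip v=O(1)$ and $\|v\|_\infty=O(\eps)$. By \eqref{eq:rules} and \eqref{eq:small}, $\oD(\varphi^\eps_1)\to\oD(\varphi^u)$. Also $\Gamma(u^\eps)\to\Gamma(u)$. We may therefore assume that the flows $\varphi^n_t$ of the $u_n$ are smooth isotopies.

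\emph{Step 2: moving away from the boundary.} Let $X$ be a smooth compactly supported field which, near $\partial\Omega$, is the inward gradient of the signed distance. Denote its flow by $\Theta_s$, and fix a small $\eps>0$. We claim that for every compact $S'\subset\Omega$ there is $\Theta\in\G$ with
$$\Theta=\Theta_\eps\ \text{ on }S',\qquad \oD(\Theta)\le C(d,p,\Omega)\,\eps^{p/q}.$$

Let $\chi_s$ be a $(2/s)$-Lipschitz cut-off, supported in $\Omega$, equal to $1$ at the points of $\Omega$ at distance at least $s$ from $\partial\Omega$. Choose $k\ge1$ with $2^{-k}\eps\le\dist(S',\partial\Omega)$. Apply in succession the time-one maps of $s\chi_sX$ for
$$s=2^{-k}\eps,\ 2^{-k}\eps,\ 2^{1-k}\eps,\ \dots,\ \eps/2 .$$
These numbers add up to $\eps$, and at each stage the image of $S'$ stays in $\{\chi_s=1\}$. The fields are uniformly Lipschitz and have size $O(s)$. Summing \eqref{eq:small} proves the claim.

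Take for $S'$ the support of $u_n$. The claim shows that conjugation by $\Theta_\eps$ changes $\oD(\varphi^n_1)$ by at most $C(d,p,\Omega)\eps^{p/q}$, uniformly in $n$. The trajectories of the conjugated isotopies converge to the curves $\Theta_\eps\circ\gamma$, $\gamma\in\Gamma$, together with some constant curves. The action of this set is at most $(\Lip\Theta_\eps)^q\A(\Gamma)$, and $\Lip\Theta_\eps\to1$ as $\eps\to0$. We may therefore assume that all the $u_n$ are supported in one compact set $S\subset\Omega$.

\emph{Step 3: a gauge for the small motions.} Define
$$\Delta(s,t)=\limsup_{n\to\infty}\oD\big(\varphi^n_t(\varphi^n_s)^{-1}\big).$$
This function is symmetric and satisfies the triangle inequality. Choose a dense sequence $(\gamma_i)$ in $\Gamma$, define $f_i$ by \eqref{eq:fi}, and put $f=\sum_if_i$. Then $\int_0^1f\,dt\le\A(\Gamma)$. By H\"older's inequality it is enough to prove
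\begin{equation}\label{eq:goal}
\Delta(0,1)\le\int_0^1f^{1/q}\,dt .
\end{equation}

Fix an interval $[s,s+\sigma]$ and a finite set of indices $\I$. Call $\gamma_i$ \emph{free} if $\gamma_i(t)\ne\gamma_j(t)$ for all $j\in\I$ and all $t$ in the interval. Let $L_i$ be the length of $\gamma_i$ on the interval. With $\eta$ from Lemma \ref{le:frag}, define the $1$-Lipschitz function
$$r_0(x)=\sup_{\gamma_i\text{ free}}\big(L_i/\eta-|x-\gamma_i(s)|\big)_+ .$$
For almost every $t$ we have $|\dot\gamma_i(t)|^q=f_j(t)$, where $j$ is the first index with $\gamma_j(t)=\gamma_i(t)$. Free curves whose balls $B(\gamma_i(s),L_i/\eta)$ are disjoint never meet during the interval. The corresponding indices $j$ are then distinct and do not belong to $\I$. Lemma \ref{le:cover}(ii) and H\"older's inequality give
\begin{equation}\label{eq:r0}
\int r_0^p\,dx\le C\sigma^{q-1}\int_s^{s+\sigma}\sum_{j\notin\I}f_j\,dt .
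\end{equation}

There are numbers $h_n\to0$ such that, for each $x\in\overline\Omega$, the trajectory of $u_n$ passing through $x$ at time $s$ is uniformly within $h_n$ of some $\gamma_i$. We say that $\gamma_i$ \emph{shadows} $x$. Fix $\eps>0$. For large $n$, every $x$ shadowed by a free curve satisfies
\begin{equation}\label{eq:shadow}
|\varphi^n_t(\varphi^n_s)^{-1}(x)-x|\le L_i+2h_n\le\eta\,(r_0(x)+\eps)\qquad\text{for }t\in[s,s+\sigma].
\end{equation}

First take $\I=\emptyset$. Then all curves are free, and $r_0\le\eta^{-1}\sigma^{1-1/q}\A(\Gamma)^{1/q}$. For $\sigma$ below a threshold independent of $s$, and small $\eps$, Lemma \ref{le:frag} applies with $r=r_0+\eps$ and $F=\emptyset$. Letting $n\to\infty$ and then $\eps\to0$, we obtain
$$\Delta(s,s+\sigma)\le C\sigma^{1-1/q}\Big(\int_s^{s+\sigma}f\,dt\Big)^{1/q}\le C\int_s^{s+\sigma}(1+f)\,dt .$$
Thus $t\mapsto\Delta(0,t)$ is absolutely continuous, and \eqref{eq:goal} will follow from
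\begin{equation}\label{eq:derivative}
\limsup_{\sigma\downarrow0}\frac{\Delta(s,s+\sigma)}\sigma\le f(s)^{1/q}\qquad\text{for almost every }s.
\end{equation}

\emph{Step 4: the structure at a typical time.} Let $s\in(0,1)$ be a Lebesgue point of $f$ and of all the $f_i$ and $\dot\gamma_i$. Assume also that $\gamma_i(s)=\gamma_j(s)$ implies $\dot\gamma_i(s)=\dot\gamma_j(s)$. Almost every $s$ has these properties. For $\theta>0$ put
$$\omega(\theta)=\Big(\sum_i\min\{f_i(s),\theta^q\}\Big)^{1/q},$$
which tends to $0$ with $\theta$, by dominated convergence. Choose $J$ with $\sum_{j>J}f_j(s)<\theta^q$, and take
$$\I=\{j\le J\ :\ |\dot\gamma_j(s)|>\theta\}.$$
Let $y_1,\dots,y_m$ be the distinct points among the $\gamma_j(s)$, $j\in\I$, and let $v_1,\dots,v_m$ be the corresponding velocities. These points lie in $S$, and
\begin{equation}\label{eq:counts}
\sum_{k=1}^m|v_k|^q\le f(s),\qquad m\theta^q\le\omega(\theta)^q,\qquad\sum_{j\notin\I}f_j(s)\le\omega(\theta)^q .
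\end{equation}

Define
$$b(t)=\theta+\sum_{j\le J}|\dot\gamma_j(t)-\dot\gamma_j(s)|+\Big(\sum_{j>J}f_j(t)\Big)^{1/q}.$$
For small $\sigma$ we have $\int_s^{s+\sigma}b\,dt\le3\theta\sigma$. For every $i$ and almost every $t$, the following alternative holds. If $\gamma_i(t)=\gamma_j(t)$ for some $j\in\I$ with $\gamma_j(s)=y_k$, then $|\dot\gamma_i(t)-v_k|\le b(t)$. If $\gamma_i(t)\ne\gamma_j(t)$ for all $j\in\I$, then $|\dot\gamma_i(t)|\le b(t)$. Since $\Gamma$ is equicontinuous, for small $\sigma$ each curve is associated in this way with at most one $k$ during $[s,s+\sigma]$.

It follows that free curves have length at most $3\theta\sigma$ on the interval. A curve $\gamma_i$ associated with $k$ satisfies
\begin{equation}\label{eq:forward}
\big(\gamma_i(s+\sigma)-\gamma_i(s)\big)\cdot\frac{v_k}{|v_k|}\ge-3\theta\sigma .
\end{equation}
It also stays within $6\theta\sigma$ of the segment $F_k=[y_k,y_k+\sigma v_k]$. Indeed, at a meeting time it is within $3\theta\sigma$ of $F_k$, and outside the meeting times it travels at most $3\theta\sigma$.

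\emph{Step 5: conclusion.} Put $F=\bigcup_kF_k$ and $r_*=4\theta\sigma/\eta\ge8\theta\sigma$. For $\eps\le\theta\sigma$ we have $r:=r_0+\eps\le r_*$. For large $n$, the points of $\overline\Omega$ at distance at least $r_*$ from $F$ are shadowed by free curves. By \eqref{eq:shadow}, Lemma \ref{le:frag} applies when $\sigma$ is small. It gives
$$\varphi^n_{s+\sigma}(\varphi^n_s)^{-1}=\alpha\,\psi_1\cdots\psi_m,\qquad \oD(\alpha)^q\le C\int_\Omega(r_0+\eps)^p\,dx ,$$
where $\psi_k$ is the final map of a smooth isotopy supported within distance $2r_*$ of $F_k$.

The support of $\psi_k$ lies in a box with axis $v_k$, length $\sigma|v_k|+6r_*$ and half-width $3r_*$. Its points are shadowed by free curves or by curves associated with $k$. Since $\|\alpha-\id\|_\infty\le r_*$, inequality \eqref{eq:forward} gives
$$(\psi_k(x)-x)\cdot\frac{v_k}{|v_k|}\ge-3\theta\sigma-2h_n-r_*\ge-3r_* .$$
So Lemma \ref{le:tube} applies to each $\psi_k$, after a rigid motion. For small $\sigma$ the balls occurring in that lemma are disjoint and contained in $\Omega$. By \eqref{eq:rules} and Minkowski's inequality,
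$$\oD(\psi_1\cdots\psi_m)\le(1+\lambda)\,\sigma\Big(\sum_k|v_k|^q\Big)^{1/q}+C_\lambda\,m^{1/q}\theta\sigma .$$
Let $n\to\infty$, then $\eps\to0$, then $\sigma\to0$. By \eqref{eq:r0} and \eqref{eq:counts},
$$\limsup_{\sigma\downarrow0}\frac{\Delta(s,s+\sigma)}\sigma\le(1+\lambda)f(s)^{1/q}+C_\lambda\,\omega(\theta).$$
Letting $\theta\to0$ and then $\lambda\to0$ proves \eqref{eq:derivative}.\qed

\section{Some consequences}\label{sec:cons}

\begin{enumerate}
\item \emph{Exact transport of densities.} Given probability measures $\nu_0,\nu_1$ on $\Omega$, let $\J(\varphi)$ be $0$ if $\varphi_\#\nu_0=\nu_1$ and $+\infty$ otherwise. Theorem \ref{th:main}(iii) gives
$$\lim_{\ell\to\infty}\ell^d\inf\{\Cost(u)\ :\ u\in\Adm_\ell,\ \varphi^u_\#\nu_0=\nu_1\}
=c\inf\{D(\varphi)^q\ :\ \varphi\in\G,\ \varphi_\#\nu_0=\nu_1\}.$$
The right-hand side is at least $c\,\W_\infty(\nu_0,\nu_1)^q$, where $\W_\infty$ is the $\infty$-Wasserstein distance. It is finite if $\Omega$ is connected and the measures have smooth positive densities that agree outside a compact subset of $\Omega$. Indeed, in that case Moser's construction \cite{Mo} provides a smooth compactly supported field whose flow sends $\nu_0$ to $\nu_1$.

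\item \emph{The metric derivative.} Let $\nu$ solve \eqref{eq:cont} with $u\in\Adm_\ell$. Its metric derivative with respect to any Wasserstein distance is at most $\|u(t,\cdot)\|_\infty$. By \eqref{eq:cone},
$$c\int_0^1|\nu'(t)|^{p+d}\,dt\le\ell^d\,\Cost(u).$$
Equality holds for a Dirac mass carried by the tip of a cone contained in $\Omega$. No reverse inequality holds. For large $\ell$, moving $n$ separated atoms at unit speed requires $\ell^d\Cost(u)\ge cn$, while $|\nu'|\le1$. In the absence of interaction terms, this describes the relation asked about in \cite{BB}: the rescaled cost dominates the power $p+d$ of the metric derivative, and its minimal values are governed by the action $\A$.

\item \emph{Obstacles.} The distance $D$ detects the topology of $\Omega$. Let $\Omega=\{1<|x|<3\}\subset\R^2$. Let $\varphi_N$ rotate the circle of radius $\rho$ by the angle $2\pi N\chi(\rho)$, where $\chi\in C_c^\infty(1,3)$ and $\chi(2)=1$. A flow producing $\varphi_N$ lifts to the universal cover as a flow which is stationary near the boundary, and this determines the lift of its final map. Hence the points with $|x|=2$ wind $N$ times around the obstacle, and \eqref{eq:cone} gives $D(\varphi_N)\ge2\pi N$. In particular, the upper bound of Theorem \ref{th:rate} cannot hold, even asymptotically, on the whole of $\G$.

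\item \emph{Fractional Sobolev metrics.} Let $0<s<1$ and $sp<d$, and write
$$[u]_{s,p}^p=\iint\frac{|u(x)-u(y)|^p}{|x-y|^{d+sp}}\,dx\,dy .$$
For $\varphi\in\G\setminus\{\id\}$ there is a constant $M$, independent of $\ell$, such that for large $\ell$
$$M^{-1}\ell^{s-d/p}\le\inf\Big\{\int_0^1[u(t,\cdot)]_{s,p}\,dt\ :\ u\in\Adm_\ell,\ \varphi^u=\varphi\Big\}\le M\ell^{s-d/p}.$$
For the upper bound, note that $|u(x)-u(y)|\le\min\{\ell|x-y|,2|u(x)|\}$ when $|u(y)|\le|u(x)|$. Integrating in $y$ gives $[u]_{s,p}^p\le C_s\ell^{sp}\int|u|^{p(1-s)}dx$. We then use Remark \ref{re:steps} with the exponent $p(1-s)$.

For the lower bound, put $p^*=dp/(d-sp)$. The Sobolev inequality $\|u\|_{L^{p^*}}\le C_s[u]_{s,p}$ for compactly supported functions \cite[Theorem 6.5]{DPV}, together with \eqref{eq:cone} for the exponent $p^*$, gives
$$[u]_{s,p}\ge C_s^{-1}\ell^{s-d/p}\|u\|_\infty^{1+d/p^*}.$$
We conclude by Jensen's inequality, since $\int_0^1\|u(t,\cdot)\|_\infty\,dt\ge\|\varphi-\id\|_\infty$. For Lipschitz fields, this is the sharp quantitative form of the subcritical vanishing theorem of \cite{JM1}.
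\end{enumerate}

\section{Concluding remarks}

The bound $\ell$ enters mean-field control problems as a way of obtaining compactness. For the cost $\Cost$ it also fixes the scale $\ell^{-d}$ of the optimal values, and at that scale the problem charges for moving groups and ignores their masses.

We have treated terminal costs for equation \eqref{eq:cont}, and not the full coupled system of \cite{BB}. In that system the drift acting on the agents depends on their whole past, so modifying a control changes the final map, and exact steering would require an additional argument. We also do not know the speed of convergence in Theorem \ref{th:main}, the structure of the minimizers of Problem \ref{prob2}, or whether the rescaled $W^{s,p}$ lengths have a limit.

\appendix

\section{Proof of Theorem \ref{th:cube}}

Here $p>0$ is arbitrary. By scaling, let $T=1$ and $Q=[-\frac12,\frac12]^d$. Since $|u|\le\ell$, we can take $\tilde u=u$ when $\ell$ is bounded. Let therefore $\ell$ be large, and put
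$$\Lambda=\ell/(4d),\qquad\eps=1/\Lambda,\qquad a=d\log\Lambda .$$

A map is \emph{elementary} if it is the time-one map of a field $g(x)e_i$, where $g$ vanishes outside $[-1,1]^d$ and $\Lip g\le a$. A map is \emph{of type} $(\lambda,P)$ if it is produced in unit time by a control $v$ supported in $[-2,2]^d$, with $\Lip v\le\lambda$ and $\int|v(t,x)|^pdx\le P$ for every $t$. Inversion preserves the type, and a product of $k$ maps of type $(\lambda,P)$ is of type $(k\lambda,k^pP)$.

We write $H(s)=(1-|s|)_+$. We denote by $\zeta$ the odd function equal to $-s$ on $[0,1]$, to $s-2$ on $[1,2]$, and to $0$ on $[2,\infty)$.

\begin{lemma}\label{le:rec}
There are an integer $k=k(d)\ge2$ and constants $C_1,C_2$ with the following property. Let $m\ge5$ be an integer and $C_2ma\le\lambda\le\Lambda$. If all elementary maps are of type $(\lambda,P)$, then they are all of type
$$\Big(k\lambda,\ k^p\max\big\{C_1m^{-p}P,\ C_1m^{d-1}\lambda^{-d}\big\}\Big).$$
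\end{lemma}

\begin{proof}
Consider an elementary field, say $ge_1$. For $z=(z_2,\dots,z_d)\in\Z^{d-1}$ with $|z|_\infty\le m$, put
$$g_z(x)=g(x)\prod_{j=2}^dH(mx_j-z_j).$$
This function is $Cma$-Lipschitz and is supported in the column
$$Z_z=[-1,1]\times\Big(\frac zm+\Big[-\frac1m,\frac1m\Big]^{d-1}\Big).$$
We have $g=\sum_zg_z$. On every line parallel to $e_1$, each $g_z$ is a constant multiple of $g$, so the flows commute. Thus our map is a product of $4^{d-1}$ maps, one for each residue class of $z$ modulo $4$. Fix a class, with representative $z^0$, and let $\psi$ be the corresponding map.

\emph{Squeezing the columns.} For $j=2,\dots,d$, consider the field
$$\sum_y\frac{\log\Lambda}m\,\zeta(mx_j-y_j)\prod_{i\ne j}H(mx_i-y_i)\,e_j ,$$
where $y\in\Z^d$, $|y|_\infty\le m+1$ and $y_j\equiv z^0_j$ modulo $4$. On each column $Z_z$ of the class, it equals $-(\log\Lambda)(x_j-z_j/m)e_j$. The product $\Sigma$ of these $d-1$ time-one maps therefore contracts each such column toward its axis by the factor $\eps$, and leaves $x_1$ unchanged there.

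For fixed $j$, the flows of the summands commute. Indeed, summands with different $y_j$ have supports with disjoint interiors, and summands with the same $y_j$ are constant multiples of one field on every line parallel to $e_j$. Each summand is a copy of an elementary field, scaled by $2/m$ and centered at $y/m$. By hypothesis, its time-one map is produced by a $\lambda$-Lipschitz control $v$ with $\int|v|^pdx\le(2/m)^qP$, supported in
$$\frac ym+\Big[-\frac4m,\frac4m\Big]^d\subset[-2,2]^d .$$
The controls whose indices $y$ are congruent modulo $8$ can be run simultaneously. Since $(2m+3)^d(2/m)^q\le C_1m^{-p}$, the map $\Sigma$ is a product of $(d-1)8^d$ maps of type $(\lambda,C_1m^{-p}P)$.

\emph{Collecting along the axes.} Along the axis of each column of the class, run a collector from $-3/2$ to $3/2$ at speed $3$, with $\rho=w=3/\lambda$. If $C_2$ is large, then $2\rho\le1/m$ and $2\rho\log\Lambda\le1/2$. So these fields have disjoint supports in $[-2,2]^d$. Together they produce a map $G$ of type $(\lambda,C_1m^{d-1}\lambda^{-d})$. Since $3\eps\le w$, Lemma \ref{le:collector} shows that $G\Sigma$ is a homothety of ratio $\eps$ on each column of the class.

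\emph{Conjugating.} The map $\tilde\psi=(G\Sigma)\psi(G\Sigma)^{-1}$ is produced by the sum of the rescaled fields $g_ze_1$, which have disjoint supports. This sum has Lipschitz constant at most $Cma\le\lambda$. The integral of its $p$-th power is at most $2^da^p\eps^q\le2^d\lambda^{-d}$.

Thus $\psi=\Sigma^{-1}G^{-1}\tilde\psi\,G\,\Sigma$ is a product of $2(d-1)8^d+3$ maps of the types just found. The lemma follows with $k=4^{d-1}\big(2(d-1)8^d+3\big)$.
\end{proof}

Since $k$ and $C_1$ do not depend on $m$, we can fix $m=m(d,p)\ge5$ with $C_1k^qm^{-p}\le1/k$. For large $\Lambda$ there is an integer $n\ge0$ such that
$$\lambda_0:=k^{-n}\Lambda\in[C_2ma,\ kC_2ma).$$
Every elementary map is of type $(\lambda_0,2^da^p)$, by means of its own field. Put $\lambda_i=k^i\lambda_0$. By Lemma \ref{le:rec}, for $0\le i\le n$ all elementary maps are of type $(\lambda_i,B_i\lambda_i^{-d})$, where
$$B_0\le Ca^q,\qquad B_{i+1}\le\max\{B_i/k,\ C\}.$$
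Since $k^{-n}\le Ca/\Lambda$, we get $B_n\le\max\{Ca^{q+1}/\Lambda,\,C\}\le C$. Thus every elementary map is of type $(\Lambda,C\Lambda^{-d})$.

Finally, consider the $d$ elementary fields
$$\tfrac12(\log\Lambda)\,\zeta(2x_j)\prod_{i\ne j}\min\big\{1,(2-2|x_i|)_+\big\}\,e_j,\qquad j=1,\dots,d .$$
The product $\Theta$ of their time-one maps equals $x\mapsto\eps x$ on $Q$. Write
$$\varphi^u=\Theta^{-1}\,(\Theta\varphi^u\Theta^{-1})\,\Theta .$$
We realize each of the $2d$ elementary factors in the time $1/(4d)$. We realize the middle factor in the time $1/2$, by means of the field $2\eps\,u(2t,x/\eps)$. All these controls are $\ell$-Lipschitz and are supported in $[-2,2]^d=4Q$. For the middle one, the integral of the $p$-th power is at most $C\ell^p\eps^q\le C\ell^{-d}$ at each time. For the others it is at most $C\Lambda^{-d}\le C\ell^{-d}$.\qed

\end{document}
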